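# Multiplying KD-Tree Histograms without a Common Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel MCMC recovers a posterior by multiplying density estimates from $m$ subsets of the data. The *PART* algorithm keeps this product small by forcing all $m$ histograms onto one partition tree. We ask how large the product becomes when each subset chooses its own cut points. For just two planar KD-trees with $K$ leaves, the classical range-searching bound allows $K^{3/2}$ blocks. We show that the worst case is $\Theta(K\log K)$, and we determine the exponent of the logarithm in every fixed dimension $p$ and for every $m$. The product of $m$ KD-tree histograms has $m^pK(\log K)^{\tau+o(1)}$ blocks in the worst case, where $\tau$ is the number of edges of the $m$-partite Turán graph on $p$ vertices. The product can therefore be normalized and sampled exactly in time nearly linear in $K$. The subsets need only agree on the order in which dimensions are cut. If they choose dimensions independently at random, two trees can already produce $\Omega(K^{1.15})$ blocks.

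## 1 Introduction

When a data set is too large for one Markov chain, it can be divided into subsets $X^{(1)},\dots,X^{(m)}$ that are handled on separate machines. If the subsets are independent given $\theta\in\mathbb R^p$, the posterior factorizes as

$$
p(\theta\mid X)\propto\prod_{i=1}^m f^{(i)}(\theta),\qquad f^{(i)}(\theta)\propto\pi(\theta)^{1/m}p(X^{(i)}\mid\theta). \tag{1}
$$

One then estimates each factor from its own draws and multiplies the estimates. The computational difficulty is that a product of $m$ mixtures with $K$ components each can have $K^m$ components.

Earlier work deals with this in three ways. The first avoids forming the product. Products of kernel estimates can be sampled by auxiliary Monte Carlo schemes [2, 3] or multiscale approximations [4], and expectations under the product can be estimated directly [5].

The second makes the cuts of the factors coincide. Regular pavings [6] always bisect at prescribed midpoints. The *PART* algorithm of Wang, Guo, Heller and Dunson [1] learns its cuts, for example as medians, but learns a single tree from the pooled draws. The product then has only $K$ blocks. In exchange, the draws must be pooled, and no subset gets a partition fitted to its own posterior. The analysis of the median rule in [1] accordingly assumes that each pooled median is a non-extreme quantile for every subset.

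The third multiplies different structures exactly. Partition trees can be merged recursively [7], and suitable pairs of probabilistic circuits can be multiplied, with general size bounds that are quadratic or larger [8, 9]. For KD-trees, the best bound we know comes from range searching: an axis-parallel flat of dimension $k$ meets $O(K^{k/p})$ leaves [10, 11]. The lower corner of an intersection of two leaves shares at least half of its coordinates with the lower corner of one of them. Two trees therefore give $O(K^{1+\lfloor p/2\rfloor/p})$ blocks, which is $O(K^{3/2})$ for even $p$.

We show here that the true excess over $K$ is polylogarithmic, however the cut points are chosen, and we find its exponent. It is $\lfloor p^2/4\rfloor$ for two trees and $\binom p2$ for $m\ge p$ trees. Our upper and lower bounds agree up to a constant in the plane, and up to a power of $\log\log K$ in higher dimensions. Section 2 describes aggregation without a common partition. Section 3 states the bounds, and the supplementary materials contain the proofs.

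## 2 Method

As in [1], the parameter space is the unit cube. Boundaries have no mass, so we write $\Omega=(0,1)^p$ and take a *block* to be a product of nonempty open intervals. We write $[p]=\{1,\dots,p\}$ and denote the volume of $A$ by $|A|$.

### 2.1 Space Partitioning

A *schedule* is a sequence $q_1,q_2,\dots$ in $[p]$. A tree of depth $d$ *follows* the schedule if its root, at level $0$, is $\Omega$ and, for $l=1,\dots,d$, each block at level $l-1$ is cut in two along dimension $q_l$. Each block may be cut at any interior point. The tree has $K=2^d$ leaves.

The *cyclic* schedule is $1,2,\dots,p,1,2,\dots$. It is the usual schedule for KD-trees [10] and the one used in the proofs of [1].

The machines agree on a schedule in advance. Machine $i$ builds a tree $\mathcal T_i$ by cutting at the medians of its own draws, and forms the histogram $\hat f^{(i)}$ on the leaves. This is the single-density estimator of [1, Theorem 2], so no assumption about pooled quantiles arises. The machine sends its $K-1$ cut points and $K$ counts, and keeps its draws.

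### 2.2 Density Aggregation

The *overlay* of $\mathcal T_1,\dots,\mathcal T_m$ consists of the nonempty sets $A_1\cap\dots\cap A_m$, where $A_i$ is a leaf of $\mathcal T_i$. We call these sets *cells*. The product $\prod_i\hat f^{(i)}$ is constant on each cell. Algorithm 1, the usual recursive merge [7], lists the cells with their masses.

**Algorithm 1.** Call $\mathrm{Merge}(\Omega,\,1,\,\text{root of }\mathcal T_1,\,1)$, where $\mathrm{Merge}(C,i,A,h)$ does the following.

1. If $A$ is not a leaf of $\mathcal T_i$, call $\mathrm{Merge}(C\cap A',i,A',h)$ for each child $A'$ of $A$ that meets $C$.
2. If $A$ is a leaf, multiply $h$ by the value of $\hat f^{(i)}$ on $A$. If $i<m$, call $\mathrm{Merge}(C,\,i+1,\,\text{root of }\mathcal T_{i+1},\,h)$. If $i=m$, output $C$ with weight $h|C|$.

To sample exactly from the normalized product, choose a cell in proportion to its weight and then a uniform point in it. Every call leads to an output, and the recursion has depth $m(d+1)$. The algorithm thus uses $O(pm\log K)$ operations per cell, and it remains to count the cells.

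## 3 Theory

Let $p,m\ge2$, and define

$$
\tau(p,m)=\max\Big\{\sum_{i<i'}k_ik_{i'}:\ k_1,\dots,k_m\in\mathbb Z_{\ge0},\ \sum_i k_i=p\Big\}.
$$

The maximum is attained when the $k_i$ are as equal as possible. In particular, $\tau(p,2)=\lfloor p^2/4\rfloor$, and $\tau(p,m)=\binom p2$ for $m\ge p$.

### 3.1 The cyclic schedule

Let $M_{p,m}(K)$ be the largest number of cells in the overlay of $m$ trees with $K=2^d\ge2$ leaves that follow the cyclic schedule.

**Theorem 1 (Upper bound).** *For all $p$, $m$ and $K$,*

$$
M_{p,m}(K)\le 2\,m^pK\,(4p^2\log_2K)^{\tau(p,m)}.
$$

The cut points are arbitrary, so the theorem needs no assumption on the posteriors or the draws. It also covers other partition rules, such as the maximum likelihood rule of [1]. For trees that stop early, it applies with $K=2^d$, where $d$ is the largest depth.

The exponent cannot be lowered for any $p$ or $m$.

**Theorem 2 (Lower bound).** *There are constants $c_p>0$, $C_p\ge0$ and $K_p$ such that, for all $m\ge 2$ and $K=2^d\ge K_p$,*

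$$
M_{p,m}(K)\ge c_p\,m^pK\,\frac{(\log K)^{\tau(p,m)}}{(\log\log K)^{C_p}}.
$$

*One may take $C_2=0$. Hence $M_{2,m}(K)=\Theta(m^2K\log K)$.*

Restricting to median cuts does not improve this worst case. Given any tree, take the constant function $1/K$ and add a smooth nonnegative bump of mass $(1-|A|)/K$ inside each leaf $A$. The result is a smooth positive density whose population median tree is the given tree.

### 3.2 Random dimensions

*PART* chooses dimensions at random, which makes the trees in its ensemble differ. This randomness can be kept if the machines share it.

**Theorem 3 (Shared random schedule).** *Let $q_1,q_2,\dots$ be independent and uniform on $[p]$, and let $0<\delta<1$. With probability at least $1-\delta$, every $m$ trees of depth $d$ that follow this schedule have an overlay with at most*

$$
2\,m^pK\,(2pd/\delta)^{9p^2\tau(p,m)}
$$

*cells. The cut points may depend on the schedule.*

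If instead each machine draws its own dimension at each node, as in Algorithm 1 of [1], the excess can be polynomial. This happens even when the posteriors are uniform and the medians are exact.

**Theorem 4 (Independent dimensions).** *Grow two trees of depth $d$ by midpoint cuts, choosing the dimension independently and uniformly at every node. With probability at least $1/152$, their overlay has at least $K^{1.15}/2$ cells.*

## 4 Conclusion

In fixed dimension, KD-tree histograms with a common cyclic or random schedule can be multiplied exactly in time nearly linear in $K$ and polynomial in $m$. Common cut points are unnecessary for this.

Our results concern the size of the product, and we report no experiments. The bounds grow quickly with $p$ and are not informative at the dimension $p\approx50$ of the regression examples in [1]. Two questions remain open: (1) whether the $\log\log K$ factor in Theorem 2 can be removed for $p\ge3$, and (2) how large the overlay can be under an arbitrary common schedule.

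## References

[1] X. Wang, F. Guo, K. A. Heller and D. B. Dunson. Parallelizing MCMC with random partition trees. *NIPS*, 2015. arXiv:1506.03164.

[2] W. Neiswanger, C. Wang and E. P. Xing. Asymptotically exact, embarrassingly parallel MCMC. *UAI*, 2014.

[3] X. Wang and D. B. Dunson. Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605, 2013.

[4] A. T. Ihler, E. B. Sudderth, W. T. Freeman and A. S. Willsky. Efficient multiscale sampling from products of Gaussian mixtures. *NIPS*, 2003.

[5] P. Carlotti, S. Liu and Y. Yao. Product Monte Carlo: expectation under a product of densities. arXiv:2610.12702, 2026.

[6] J. Harlow, R. Sainudiin and W. Tucker. Mapped regular pavings. *Reliable Computing*, 16, 2012.

[7] B. Naylor, J. Amanatides and W. Thibault. Merging BSP trees yields polyhedral set operations. *SIGGRAPH*, 1990.

[8] A. Vergari, Y. Choi, A. Liu, S. Teso and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.

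[9] H. Zhang, B. Wang, M. Arenas and G. Van den Broeck. Restructuring tractable probabilistic circuits. *AISTATS*, 2025.

[10] J. L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18, 1975.

[11] D. T. Lee and C. K. Wong. Worst-case analysis for region and partial region searches in multidimensional binary search trees and balanced quad trees. *Acta Informatica*, 9, 1977.

[12] E. N. Gilbert. Synchronization of binary messages. *IRE Transactions on Information Theory*, 6, 1960.

# Supplementary Materials

## Appendix A: Proof of Theorems 1 and 3

Both theorems follow from a bound for schedules that use the dimensions about equally often. Let $n_j(l)$ be the number of occurrences of $j$ among $q_1,\dots,q_l$.

**Theorem 5.** *Let $b\ge0$, and let $\lambda\ge b+\log_2(2p^2d)$ be an integer. Suppose that*

$$
|n_j(l+p\lambda)-n_j(l)-\lambda|\le b/p\qquad\text{for all } j\in[p],\ 0\le l<d. \tag{2}
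$$

*Then any $m$ trees of depth $d$ that follow the schedule have an overlay with at most $2m^pK\,2^{\lambda\tau(p,m)}$ cells.*

We classify cells by their lower corners and allow the trees to have different depths. For $\mathbf l\in\{0,\dots,d\}^m$, an *$\mathbf l$-cell* is a tuple $(A_1,\dots,A_m)$ with nonempty intersection, where $A_i$ is a block at level $l_i$ of $\mathcal T_i$. Write $a_j(A)$ for the lower endpoint of $A$ in dimension $j$. The tuple has *type* $\sigma:[p]\to[m]$ if

$$
a_j(A_{\sigma(j)})=\max_i a_j(A_i)\qquad\text{for every } j.
$$

Every $\mathbf l$-cell has at least one type. Let $V_\sigma(\mathbf l)$ count the $\mathbf l$-cells of type $\sigma$. Let $\sigma[q\mapsto i']$ denote $\sigma$ with its value at $q$ changed to $i'$.

**Lemma 1.** *Suppose $l_i\ge1$. Put $q=q_{l_i}$, and obtain $\mathbf l'$ from $\mathbf l$ by lowering $l_i$ by one.*

*(a) If $\sigma(q)\ne i$, then $V_\sigma(\mathbf l)\le V_\sigma(\mathbf l')$.*

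*(b) If $\sigma(q)=i$, then*

$$
V_\sigma(\mathbf l)\le2V_\sigma(\mathbf l')+\sum_{i'\ne i:\ l_{i'}>0}V_{\sigma[q\mapsto i']}(\mathbf l').
$$

*Proof.* Each $\mathbf l$-cell comes from a parent $\mathbf l'$-cell by replacing $A_i$ with its lower or upper part. Passing to the lower part changes no lower endpoint. Passing to the upper part increases $a_q(A_i)$ and changes no other.

(a) If a child has type $\sigma$, so does its parent. If the upper child has type $\sigma$, the cut point is at most $a_q(A_{\sigma(q)})$, so the lower part of $A_i$ misses $A_{\sigma(q)}$. Each parent thus has at most one child of type $\sigma$.

(b) Parents of type $\sigma$ contribute at most $2V_\sigma(\mathbf l')$. Any other parent can contribute only its upper child. If it does, the parent satisfies the type condition in every dimension except $q$. In dimension $q$, its maximum is attained at some $i'$ with $a_q(A_{i'})>a_q(A_i)\ge0$. Hence $l_{i'}>0$, and the parent has type $\sigma[q\mapsto i']$. ∎

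Lemma 1 lets us lower the trees in any order. We choose an order that makes the sum in (b) small.

*Proof of Theorem 5.* For a type $\sigma$, put $k_i=|\sigma^{-1}(i)|$, and call tree $i$ *active* if $k_i>0$. Define

$$
\Phi_\sigma(\mathbf l)=\sum_{j=1}^p n_j(l_{\sigma(j)})+\lambda\sum_{i<i'}k_ik_{i'},\qquad |\mathbf l|=\sum_i l_i .
$$

We claim that, for every $\sigma$ and every $\mathbf l$ with $|\mathbf l|\le pd$,

$$
V_\sigma(\mathbf l)\le\Big(1+\frac{|\mathbf l|}{pd}\Big)2^{\Phi_\sigma(\mathbf l)}. \tag{3}
$$

We use induction on $|\mathbf l|$ and, for fixed $\mathbf l$, on $\Phi_\sigma(\mathbf l)$.

If an inactive tree has positive level, lowering it leaves $\Phi_\sigma$ unchanged, and Lemma 1(a) gives (3). So assume that every inactive tree has level zero. If only one tree $i$ is active, then $V_\sigma(\mathbf l)=2^{l_i}=2^{\Phi_\sigma(\mathbf l)}$.

Otherwise, choose an active $i$ that maximizes $l_i-p\lambda k_i$. Let $i'\ne i$ be active, and put $\kappa=k_{i'}-k_i$. Then $l_{i'}-l_i\le p\lambda\kappa$, and we deduce that

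$$
n_q(l_{i'})-n_q(l_i)\le\lambda\kappa+b\qquad\text{for every } q.
$$

Indeed, if $\kappa\ge0$, the possibly empty range $(l_i,l_{i'}]$ is covered by at most $\kappa$ of the windows in (2). If $\kappa<0$, the range $(l_{i'},l_i]$ contains $|\kappa|$ disjoint such windows. In both cases $|\kappa|\le p$.

Moving one dimension from $i$ to $i'$ changes the sum of pairwise products of the $k$'s by $k_i-1-k_{i'}=-\kappa-1$. Therefore

$$
\Phi_{\sigma[q\mapsto i']}(\mathbf l)\le\Phi_\sigma(\mathbf l)+b-\lambda<\Phi_\sigma(\mathbf l)\qquad\text{whenever }\sigma(q)=i. \tag{4}
$$

Suppose first that $l_i=0$. Choose any $q$ with $\sigma(q)=i$ and any active $i'\ne i$. In a cell of type $\sigma$, all lower endpoints in dimension $q$ are zero, so the cell also has type $\sigma[q\mapsto i']$. Now (3) follows from (4) and the inner induction.

Suppose next that $l_i\ge1$, and take $q$ and $\mathbf l'$ as in Lemma 1. If $\sigma(q)\ne i$, then $\Phi_\sigma(\mathbf l')=\Phi_\sigma(\mathbf l)$, and Lemma 1(a) gives (3).

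If $\sigma(q)=i$, then $\Phi_\sigma(\mathbf l')=\Phi_\sigma(\mathbf l)-1$. The sum in Lemma 1(b) involves only active trees, so it has fewer than $p$ terms. Since $\Phi$ is nondecreasing in the levels, the induction hypothesis and (4) give

$$
\frac{V_\sigma(\mathbf l)}{2^{\Phi_\sigma(\mathbf l)}}\le 1+\frac{|\mathbf l|-1}{pd}+2p\,2^{b-\lambda}\le1+\frac{|\mathbf l|}{pd}.
$$

This proves (3).

Finally, fix $\sigma$, start from $(d,\dots,d)$, and lower the inactive trees to level zero by Lemma 1(a). At most $p$ trees are active, so (3) applies and gives $V_\sigma(d,\dots,d)\le2\cdot2^{d+\lambda\tau(p,m)}$. Sum over the $m^p$ types. ∎

***Proof of Theorem 1.*** The cyclic schedule satisfies (2) with $b=0$. Take $\lambda=\lceil\log_2(2p^2d)\rceil$, so that $2^\lambda\le4p^2d$. ∎

***Proof of Theorem 3.*** Take $\lambda=\lceil12p^2\ln(2pd/\delta)\rceil$ and $b=\lambda/2$. Then $\lambda\ge b+\log_2(2p^2d)$. Each window count in (2) is binomial with mean $\lambda$. By Chernoff's inequality and a union bound, (2) fails with probability at most $2pd\,e^{-\lambda/(12p^2)}\le\delta$. Since $2^\lambda\le(2pd/\delta)^{9p^2}$, Theorem 5 gives the result. ∎

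## Appendix B: Proof of Theorem 2

We first build two planar trees in which a constant fraction of the leaves form large crossing grids. We then apply this construction repeatedly to neighboring dimensions, and finally pass from two trees to $m$.

**Configurations.** A *round* is a run of $p$ levels that cut dimensions $1,\dots,p$ in order. A *configuration* consists of a finite family of disjoint blocks in $\Omega$, called A-blocks, and a second such family, called B-blocks. To *grow* a family by $n$ rounds is to replace each block by the $2^{pn}$ leaves of an $n$-round tree rooted at it.

A *copy* of a configuration $G$ in a configuration $H$ consists of:

- injections from the A-blocks and B-blocks of $G$ to the A-blocks and B-blocks of $H$, respectively;
- a map $\phi(\theta)=(\phi_1(\theta_1),\dots,\phi_p(\theta_p))$ that sends each block of $G$ into its assigned block, where each $\phi_j:(0,1)\to(0,1)$ is strictly increasing but need not be continuous.

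Copies are *disjoint* if they use no common block of $H$. They may overlap in space. Blocks that meet in $G$ are assigned to blocks that meet in $H$, and a copy of a copy is a copy.

Any growth of $G$ can be reproduced in a copy. Replace a cut at $c$ in dimension $j$ by a cut at $\phi_j(c)$, which is interior to the assigned block. This can be done in disjoint copies simultaneously. Whenever no cut is specified for a block, we cut it arbitrarily.

**Grids.** For $W\in\mathbb Z^p$, write $W_j^\pm=\max(\pm W_j,0)$. In the configuration $G(W)$, the A-blocks form the product grid with $2^{W_j^+}$ equal intervals in dimension $j$. The B-blocks form the product grid with $2^{W_j^-}$ equal intervals. Thus $G(0)$ is a pair of roots.

For $W$ and $W'$ with equal coordinate sums, write

$$
W\xrightarrow{\,n,\ \rho\,}W'
$$

if both families of $G(W)$ can be grown by $n$ rounds so that disjoint copies of $G(W')$ use at least a fraction $\rho$ of the resulting A-blocks. When such moves are composed, the numbers of rounds add and the fractions multiply.

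**Lemma 2.** *The following moves are available.*

*(a) $W\xrightarrow{n,\,1}W$ for all $n\ge0$.*

*(b) In the plane, $(a,-a)\xrightarrow{0,\,1}(0,0)$ for all $a\in\mathbb Z$.*

*(c) If $W\xrightarrow{n,\,\rho}W'$ and $w\in\mathbb Z$, then $W+w\mathbf 1\xrightarrow{n+|w|,\ \rho}W'+w\mathbf 1$.*

*(d) If $(W_k,W_{k+1})\xrightarrow{n,\,\rho}(W'_k,W'_{k+1})$ in the plane, and the other coordinates of $W$ and $W'$ agree, then $W\xrightarrow{n,\,\rho}W'$.*

*Proof.* Consider uniform product grids of A-blocks and B-blocks with $2^{u_j}$ and $2^{v_j}$ intervals in dimension $j$. They split into disjoint copies of $G(u-v)$ that use every block, one in each box of the grid with $2^{\min(u_j,v_j)}$ intervals. Midpoint cuts therefore prove (a).

For (b), every A-block meets every B-block, and the two families have the same size. Pair them off.

For (c), suppose $w\ge0$. Grow only the B-blocks by $w$ midpoint rounds, which splits the configuration into copies of $G(W)$. Apply the given move in each copy. Then grow only the A-blocks by $w$ midpoint rounds, which splits each $G(W')$ into copies of $G(W'+w\mathbf 1)$. Each family has grown by $n+w$ rounds. For $w<0$, exchange the two families in the midpoint steps.

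For (d), use the planar cuts in dimensions $k$ and $k+1$, and midpoint cuts elsewhere. The result is the product of the grown planar configuration with a grown grid in the other dimensions. Products of copies are copies, so the claim follows from (a). ∎

The next lemma is the source of every logarithmic factor.

**Lemma 3.** *In the plane, $(0,0)\xrightarrow{\,2^L+L+4,\ \ 2^{-11}\,}(L,-L)$ for every integer $L\ge1$.*

*Proof.* Write the coordinates as $(x,y)$. A *frame* consists of two A-blocks, two B-blocks and a rectangle called its *core*. The two A-blocks contain the left and right halves of the core, respectively. The two B-blocks contain its bottom and top halves.

*Step 1: a frame produces four frames.* In the first round, cut the A-root at $x=1/4$ and both parts at $y=1/2$. Cut the B-root at $x=1/2$ and both parts at $y=1/4$. This gives an initial frame with core $(0,1/2)^2$.

Given any frame, translate and rescale the axes so that its core is $(0,8)^2$. Apply one round of cuts as follows.

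| Block | First cut | Cut in both parts |
|---|---|---|
| left A-block | $x=2$ | $y=3$ |
| right A-block | $x=6$ | $y=4$ |
| bottom B-block | $x=3$ | $y=2$ |
| top B-block | $x=4$ | $y=6$ |

The sixteen resulting blocks form four frames with no block in common. Their cores are

$$
\mathrm{SW}=(1,3)^2,\quad \mathrm{SE}=(4,8)\times(0,4),\quad \mathrm{NW}=(0,4)\times(4,8),\quad \mathrm{NE}=(4,8)^2 .
$$

The table gives two further properties.

(i) The A-blocks of NW have their bottom side at $y=3$. The B-blocks of SE have their left side at $x=3$.

(ii) Each A-block of SW or SE has the same lower $y$-endpoint as the block it came from. Each B-block of SW or NW has the same lower $x$-endpoint as the block it came from.

Under repeated use of this rule, frames are named by words in the four letters. The empty word names the initial frame, and a word of length $s$ names a frame present after $s+1$ rounds.

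*Step 2: some frames are set aside.* We use words that cannot overlap, a device from synchronization codes [12]. The *markers* are the following words of length $L+4$:

$$
\alpha\in \mathrm{NW}\cdot\mathrm{SE}\cdot\mathrm{SE}\cdot\{\mathrm{SW},\mathrm{SE}\}^L\cdot\mathrm{SW},\qquad
\beta\in \mathrm{SE}\cdot\mathrm{NW}\cdot\mathrm{NW}\cdot\{\mathrm{SW},\mathrm{NW}\}^L\cdot\mathrm{SW}.
$$

A nonempty proper suffix of a marker ends in SW and omits at least one of NW and SE. A prefix of a marker that ends in SW contains both. Hence no nonempty proper suffix of a marker is a prefix of a marker.

Call a word *live* if it contains no marker as a consecutive subword. We apply Step 1 only to frames with live names. If $z$ is live and $\mu$ is a marker, the non-overlap property shows that every proper prefix of $z\mu$ is live. The frame $z\mu$ is therefore created, and Step 1 is not applied to it. The words $z\mu$ are distinct for distinct pairs $(z,\mu)$, and none is a prefix of another. We may thus grow the blocks of all these frames independently.

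*Step 3: these frames contain crossing grids.* Fix a live word $z$, and use coordinates in which its core is $(0,8)^2$. Each frame $z\alpha$ has its core inside $(3,4)\times(4,5)$. By (i) and (ii), its A-blocks reach down to $y=3$. Its left A-block therefore contains $I_\alpha\times(3,4)$ for some open interval $I_\alpha\subseteq(3,4)$. These $2^L$ blocks are disjoint, so the intervals $I_\alpha$ are disjoint.

In the same way, each frame $z\beta$ has its core inside $(4,5)\times(3,4)$. Its bottom B-block contains $(3,4)\times J_\beta$, where the $J_\beta$ are $2^L$ disjoint open subintervals of $(3,4)$.

Let $\phi_1$ map $((a-1)2^{-L},a2^{-L}]$ increasingly into the $a$-th interval $I_\alpha$ from the left. Define $\phi_2$ similarly from the $J_\beta$. This gives a copy of $G(L,-L)$.

*Step 4: counting.* A uniformly random word has a marker at a given position with probability at most $2^{L+1}/4^{L+4}=2^{-L-7}$. For $0\le s<2^L$, at least $4^s/2$ words of length $s$ are therefore live. Their copies appear after $s+L+5$ rounds, and the fraction of A-blocks they use is at least

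$$
\frac{(4^s/2)\,2^L}{4^{s+L+5}}=2^{-L-11}.
$$

By Lemma 2(a), this fraction can be maintained until round $2^L+L+4$. By Step 2, all the resulting copies are disjoint. Summing over the $2^L$ values of $s$ gives $2^{-11}$. ∎

Write $P_k=W_1+\dots+W_k$ for the partial sums of $W$. From here on, $c_p$ and $C_p$ depend only on $p$ and may change between occurrences.

**Lemma 4.** *Let $p\ge2$. For all sufficiently large $n$, there is a move $0\xrightarrow{n,\,\rho}W$ with*

$$
\rho\,2^{P_k}\ge c_p\,\frac{n^{k(p-k)}}{(\log n)^{C_p}}\qquad(1\le k<p).
$$

*One may take $C_2=0$.*

*Proof.* Fix an integer $L\ge2$ and start from $W=0$. We keep all coordinates even, and $P_0=P_p=0$.

An *update at $k$* is the following move. Write $(W_k,W_{k+1})=(w+a,w-a)$ with $w,a\in\mathbb Z$. Choose $L'\in\{L,L+1\}$ with the parity of $w$, and replace the pair by $(w+L',w-L')$. By Lemmas 2(b), 3, 2(c) and 2(d), in that order, this takes $2^{L'}+L'+4+|w|$ rounds and keeps a fraction $2^{-11}$. It changes only one partial sum:

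$$
P_k\leftarrow\tfrac12(P_{k-1}+P_{k+1})+L'.
$$

This is a Gauss–Seidel step for a discrete Poisson equation. The function $\psi_k=k(p-k)$ satisfies $\frac12(\psi_{k-1}+\psi_{k+1})=\psi_k-1$. Suppose that

$$
\eta\,\psi_k\le P_k\le(L+1)\psi_k\quad\text{for all }k,\qquad\text{where } 0\le\eta\le L. \tag{5}
$$

This holds initially with $\eta=0$. An update preserves (5), and the updated entry is at least $\eta\psi_k+L-\eta$. Since $\psi_k\le p^2/4$, a sweep through $k=1,\dots,p-1$ lets us multiply $L-\eta$ by $1-4/p^2$. After $S=\lceil(p^2/4)\ln L\rceil$ sweeps, we have $P_k\ge(L-1)\psi_k$ for all $k$. When $p=2$, we can take $S=1$.

By (5), $|w|=O_p(L)$ in every update. The construction thus takes at most $B_pS2^L$ rounds for some constant $B_p\ge1$, and it keeps the fraction $\rho=2^{-11(p-1)S}$. Choose the largest $L$ with $B_pS2^L\le n$, and fill the remaining rounds using Lemma 2(a).

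Then $L\le\log_2n$, $2^L\ge c_pn/\log n$ and $\rho\ge c_p(\log n)^{-C_p}$. When $p=2$, we have $2^L\ge c_2n$ and $\rho=2^{-11}$. In both cases the claim follows from $P_k\ge(L-1)k(p-k)$. ∎

To pass to more trees, put $R(p,m,n)=M_{p,m}(2^{pn})/2^{pn}$. We allow $p=1$ or $m=1$ in this notation.

**Lemma 5.** *Suppose $0\xrightarrow{n,\,\rho}W$ in dimension $p$. For $1\le k<p$ and $m_1,m_2,n'\ge1$,*

$$
R(p,m_1+m_2,n+n')\ge\rho\,2^{P_k}\,R(k,m_1,n')\,R(p-k,m_2,n').
$$

*Proof.* For the first $n$ rounds, let $m_1$ trees equal the A-tree of the move, and let $m_2$ trees equal its B-tree. Put $D=2^{\sum_jW_j^+}=2^{\sum_jW_j^-}$. We obtain at least $\rho2^{pn}/D$ disjoint copies of $G(W)$.

Define $U_j=W_j^+$ for $j\le k$ and $U_j=-W_j^-$ for $j>k$. Then $G(W)$ contains a copy of $G(U)$: in each dimension where $U_j\ne W_j$, restrict to one interval of the grid. It suffices to describe the remaining cuts in $G(U)$.

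The A-blocks of $G(U)$ have the form $E\times(0,1)^{p-k}$, and its B-blocks have the form $(0,1)^k\times F$. The number of pairs $(E,F)$ is $2^{\sum_j|U_j|}=D\,2^{P_k}$.

In each $E$, take $m_1$ trees in dimension $k$, with $n'$ rounds, whose overlay is as large as possible. In each $F$, do the same with $m_2$ trees in dimension $p-k$. Choose a point in every cell of these overlays. Let $\varepsilon>0$ be so small that all coordinates of these points are below $1-\varepsilon$.

Inside $E\times(0,1)^{p-k}$, let each of the first $m_1$ trees follow its $k$-dimensional tree when cutting dimensions $j\le k$. When cutting a dimension $j>k$, cut above $1-\varepsilon$ and continue the construction in the lower part. Treat the other $m_2$ trees symmetrically.

Each pair consisting of a chosen point in some $E$ and a chosen point in some $F$ now lies in a different cell of the full overlay. Different copies use different blocks, so they contribute different cells. The total is at least

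$$
\frac{\rho\,2^{pn}}{D}\cdot D\,2^{P_k}\cdot 2^{kn'}R(k,m_1,n')\cdot2^{(p-k)n'}R(p-k,m_2,n').
$$

Divide by $2^{p(n+n')}$. ∎

***Proof of Theorem 2.*** Let $r=\min(m,p)$. Write $p=k_1+\dots+k_r$ and $m=m_1+\dots+m_r$, in each case with parts as equal as possible. Then $\sum_{i<i'}k_ik_{i'}=\tau(p,m)$. For every $n'\ge1$,

$$
R(k_i,m_i,n')\ge\Big(\frac m{4p}\Big)^{k_i}. \tag{6}
$$

Indeed, if $m\le p$, then $m_i=1$ and the left side is $1$. If $m>p$, then $k_i=1$ and $m_i\ge m/(2p)$. In that case, one-dimensional trees with distinct cut points give $m_i(2^{n'}-1)+1$ cells, so the left side is at least $m_i/2$.

Put $n=\lfloor d/p^2\rfloor$. A tree of depth $d$ has $\lfloor d/p\rfloor\ge rn$ complete rounds. Apply Lemmas 4 and 5 a total of $r-1$ times. The $i$-th application takes place in dimension $k_i+\dots+k_r$, spends $n$ rounds, and splits off $k_i$ dimensions and $m_i$ trees. It contributes a factor of at least

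$$
c_p\,n^{k_i(k_{i+1}+\dots+k_r)}(\log n)^{-C_p}.
$$

Bounding the $r$ remaining factors by (6) gives

$$
R(p,m,\lfloor d/p\rfloor)\ge c_p\,m^p\,\frac{n^{\tau(p,m)}}{(\log n)^{C_p}}.
$$

Fewer than $p$ levels remain. Adding them cannot decrease the number of cells, and it multiplies the number of leaves by less than $2^p$. Since $n$ is of order $\log K$, the bound follows. When $p=2$, only the planar case of Lemma 4 is used, so $C_2=0$. ∎

## Appendix C: Proof of Theorem 4

***Proof of Theorem 4.*** Split $[p]$ into sets $S_1$ and $S_2$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Put $a_i=|S_i|/p\in[1/3,2/3]$. Give an internal node of tree $i$ the weight $2/(1+a_i)$ if its dimension lies in $S_i$, and $1/(1+a_i)$ otherwise. The weights are independent and have mean one. Their fourth moment is

$$
\frac{1+15a_i}{(1+a_i)^4}\le1.9,
$$

because this expression decreases on $[1/3,2/3]$ and equals $486/256$ at $1/3$.

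Let $u_i(\theta)$ be the product of the weights on the path to $\theta$ in tree $i$. For $j\in S_i$, the $j$-th side of the cell $C(\theta)$ containing $\theta$ is no longer than that of its leaf in tree $i$. Hence

$$
\frac1{|C(\theta)|}\ge\big((1+a_1)(1+a_2)\big)^d\,u_1(\theta)u_2(\theta).
$$

Here $(1+a_1)(1+a_2)\ge20/9>2^{1.15}$. Integrating over $\Omega$ shows that there are at least $K^{1.15}Y$ cells, where $Y=\int u_1u_2$ has mean one.

For the second moment, let $v_i(\theta,\theta')$ be the product of the weights of the internal nodes of tree $i$ that contain both points. Once the two paths separate, their weights are independent with mean one. Therefore

$$
g_i(\theta,\theta'):=\mathbb E\big[u_i(\theta)u_i(\theta')\big]=\mathbb E\big[v_i(\theta,\theta')^2\big].
$$

Level $s$ has $2^s$ nodes, each of volume $2^{-s}$. By Jensen's inequality, and by summing over the last internal node that contains both points,

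$$
\iint g_i^2\le\mathbb E\iint v_i^4\le\sum_{s\ge0}2^s\,4^{-s}\,(1.9)^{s+1}=38 .
$$

The two trees are independent, so $\mathbb EY^2=\iint g_1g_2\le38$ by the Cauchy–Schwarz inequality. The Paley–Zygmund inequality now gives $\mathbb P(Y\ge1/2)\ge1/152$. ∎
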